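\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\corr}{corr}

\title{The Resolution Limit of the Generalized Nonparanormal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized nonparanormal is the law of a Gaussian vector whose coordinates have been passed through arbitrary functions. Shah, Lladser and Morrison proposed to recover the graph of the Gaussian by thresholding the inverse correlation matrix of the transformed data. We determine how far this can be improved. Let the Gaussian precision be $I+B$ with $\|B\|\le\delta$, and let each transformed variable have correlation at least $\lambda$, in magnitude, with its Gaussian source. Up to a factor $1+\cO(\delta/\lambda^2)$, the minimum edge weight needed to identify the graph is $\frac12(\lambda^{-2}-\lambda^2)\delta^2$. Above this value, thresholding succeeds in every dimension. Below it, two different graphs can produce exactly the same distribution, so every procedure fails. Just above it, thresholding also attains the asymptotic minimax error for testing an edge. Finally, for $\lambda<\sqrt{2/\pi}$, knowing the first $m$ Hermite coefficients of each transformation lowers the limit to order $\delta^{m+2}$ and no further.
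\end{abstract}

\section{Introduction}

A correlation matrix is a very small summary of a non-Gaussian distribution. When a graph is learned from correlations alone, it is natural to expect that a method with access to the whole distribution would do better. For the nonparanormal \citep{liu2009}, in which a Gaussian vector $X$ is observed through strictly monotone functions, this is true. Rank correlations determine the Gaussian correlation matrix, and hence every edge, however weak \citep{liu2012,xue2012}.

\citet{shah2025} drop monotonicity and call the law $\pi$ of $Z=(f_1(X_1),\dots,f_d(X_d))$ a \emph{generalized nonparanormal} (GNPN). Their analysis extends that of \citet{morrison2022} and uses the moment formulas of \citet{morrison2024}. Suppose that $X$ has precision $I+B$, with $B_{ii}=0$ and $\|B\|\le\delta$. They show that the off-diagonal part of the precision of $Z$ is a rescaled copy of $B$, up to an error $\cO(\delta^2)$ whose constant depends on $d$ and on the $f_i$. They then estimate the support of $B$, which we call the graph, by thresholding the inverse correlation matrix of $Z$. Their estimate says nothing about edges of weight comparable to $\delta^2$, and it leaves open whether higher moments, ranks or density estimates could find such edges.

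In this paper, we show that no method improves on thresholding in the worst case, even by a constant factor. Suppose that $|\corr(X_i,Z_i)|\ge\lambda$ for all $i$. Then the minimum edge weight needed for $\pi$ to determine the graph, and the minimum edge weight needed for thresholding to find it, are both
\[
\tfrac12\,(\lambda^{-2}-\lambda^{2})\,\delta^2\,\bigl(1+\cO(\delta/\lambda^2)\bigr).
\]
The hidden constant is absolute. For instance, $f(x)=x^3$ has $\lambda^2=3/5$, and over all transformations at least this well correlated with their argument, the limit is asymptotic to $\frac{8}{15}\delta^2$.

The closest negative results concern Gaussian graphical models observed in independent additive noise of unknown variance. \citet{katiyar2019} show that a tree is then identifiable only up to exchanging leaves with their neighbors, and give conditions under which side information does or does not remove the ambiguity. \citet{zahin2022} treat general graphs, where edges inside a biconnected block can also be ambiguous. Neither paper determines the edge weight at which a general graph becomes identifiable. From them we take the idea of moving noise between vertices. A GNPN contains no noise, so we combine that idea with the purification theorem of \citet{dww1951}. The new ingredients are an extremal configuration on four vertices and an estimate, valid in every dimension, showing that nothing is worse to leading order.

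\subsection{Example}

Consider two Gaussian vectors with correlation matrices
\[
R^0=\begin{pmatrix}1&0.0075&0.1&0.05\\0.0075&1&0.1&-0.05\\0.1&0.1&1&0\\0.05&-0.05&0&1\end{pmatrix},\qquad
R^1=\begin{pmatrix}1&0.015&0.1&0.1\\0.015&1&0.1&-0.1\\0.1&0.1&1&0\\0.1&-0.1&0&1\end{pmatrix}.
\]
The covariance of $X_1$ and $X_2$ given the other variables is $r_{12}-r_{13}r_{23}-r_{14}r_{24}$. This equals $0$ for $R^0$ and $0.015$ for $R^1$. The first graph is the cycle $1,3,2,4$, and the second is that cycle with the chord $\{1,2\}$.

Now add independent standard normal noise to coordinate $3$ of the first vector and to coordinates $1,2,4$ of the second, and standardize. Both results are Gaussian with correlation matrix
\[
\begin{pmatrix}1&0.0075&0.1/\sqrt2&0.05\\0.0075&1&0.1/\sqrt2&-0.05\\0.1/\sqrt2&0.1/\sqrt2&1&0\\0.05&-0.05&0&1\end{pmatrix}.
\]
The two laws remain equal if we round each coordinate to a fine finite grid. After rounding, the noise can be replaced exactly by deterministic functions $f_i$. We obtain one GNPN distribution with two graphs, and with $\lambda^2$ as close to $1/2$ as we like.

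Section~\ref{sec:mom} fixes notation and recalls the moment formula. Section~\ref{sec:est} bounds the transformed precision on edges and on non-edges. Section~\ref{sec:two} develops the example and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:prac} treats smooth transformations, finite samples and partly known transformations, and Section~\ref{sec:dis} lists what remains open.

\section{Moments before and after the Transformation}\label{sec:mom}

Throughout, $\|\cdot\|$ is the operator norm. A \emph{model} consists of a symmetric matrix $B$ with zero diagonal and $\|B\|<1$, together with Borel functions $f_1,\dots,f_d$. We take $X\sim\mathcal N(0,\Sigma)$ with $\Sigma=(\sigma_{ij})=(I+B)^{-1}$, and require each $Z_i=f_i(X_i)$ to have finite, positive variance. Let $R=(r_{ij})$ and $R_\pi$ be the correlation matrices of $X$ and $Z$, and let $\xi_i=X_i/\sqrt{\sigma_{ii}}$. A model can equally be specified by $R$ and by functions of the $\xi_i$, as we do in the constructions.

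Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal for the standard normal density $\varphi$. For $k\ge1$, put $a_{ki}=\corr(Z_i,h_k(\xi_i))$. Then $a_{1i}=\corr(Z_i,X_i)$ and $\sum_k a_{ki}^2=1$, and Mehler's formula gives
\begin{equation}\label{eq:mehler}
(R_\pi)_{ij}=\sum_{k\ge1}a_{ki}a_{kj}\,r_{ij}^k .
\end{equation}
This is the normalized form of the series of \citet{morrison2024}. In the notation of \citet{shah2025}, $a_{1i}$ is $\lambda_i/\sqrt{\kappa_i}$, evaluated at variance $\sigma_{ii}$ in place of $1$.

For $0<\lambda\le\mu\le1$, let $\cM(\delta,\theta,\lambda,\mu)$ be the class of models, of any dimension, such that
\[
\|B\|\le\delta,\qquad |B_{ij}|\ge\theta\ \text{ whenever } B_{ij}\ne0,\qquad \lambda\le|a_{1i}|\le\mu\ \text{ for all } i .
\]
The case in the introduction is $\mu=1$. The \emph{resolution limit} $\theta^*(\delta,\lambda,\mu)$ is the supremum of those $\theta$ for which this class contains two models with the same law $\pi$ and different graphs; it is zero if there are none. We write
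\[
\epsilon=\frac{\delta}{1-\delta},\qquad q=\frac{\lambda^2}{\mu^2},\qquad \theta_0=\frac12\Bigl(\frac1q-q\Bigr)\delta^2 .
\]

\begin{lemma}\label{lem:norm}
Let $A$ be symmetric with unit diagonal and $\|A-I\|\le w<1$. Let $D$ be the diagonal part of $A^{-1}$, and let $A^\sharp=D^{-1/2}A^{-1}D^{-1/2}$. Then $1\le D_{ii}\le(1-w^2)^{-1}$, and the spectrum of $A^\sharp$ lies in $[1-w,(1-w)^{-1}]$.
\end{lemma}
\begin{proof}
For $|x|\le w$ we have $1-x\le(1+x)^{-1}\le(1-x)/(1-w^2)$. Apply this to $A-I$ and take diagonal entries to get the bounds on $D$. The second claim follows from $D^{-1}/(1+w)\preceq A^\sharp\preceq D^{-1}/(1-w)$.
\end{proof}

Note that $R=(I+B)^\sharp$ and $I+B=R^\sharp$. If $\|B\|\le\delta$, the lemma gives $\sigma_{ii}\ge1$ and
\begin{equation}\label{eq:spec}
\|R-I\|\le\epsilon,\qquad \sum_{j\ne i}r_{ij}^2\le\epsilon^2,\qquad -\epsilon I\preceq I-R^{-1}\preceq\delta I .
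\end{equation}
Since $\Sigma=I-B+B^2\Sigma$, we also have, for $i\ne j$,
\begin{equation}\label{eq:entry}
|r_{ij}|\le|B_{ij}|+\epsilon^2,\qquad |(R^{-1})_{ij}|=\sqrt{\sigma_{ii}\sigma_{jj}}\,|B_{ij}|\ge|B_{ij}| .
\end{equation}

\section{Estimates on Edges and Non-Edges}\label{sec:est}

The matrix that we threshold is
\[
T=\bigl(I+\mu^{-2}(R_\pi-I)\bigr)^{-1}.
\]
For $\mu=1$ this is $R_\pi^{-1}$, the matrix used by \citet{shah2025}. For $\mu<1$ it includes the classical correction for attenuation \citep{spearman1904}. The first lemma isolates the second-order error in $T$ as a positive semidefinite matrix, and the second turns this into entrywise bounds. Put
\[
\nu=\frac{1-\lambda^2}{\mu^2},\qquad \beta=\tfrac12(1-q)\delta^2,\qquad t=\beta+8\nu\delta^3 .
\]
In this section the model belongs to $\cM(\delta,\theta,\lambda,\mu)$ and $\delta\le\lambda^2/10$. Consequently $\epsilon\le10\delta/9\le1/9$, $\nu\epsilon\le q/9$ and $1-q\le\nu$.

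\begin{lemma}\label{lem:expand}
Let $L$ be the diagonal matrix with entries $L_i=a_{1i}/\mu$. There is a matrix $H$ with $0\preceq H\preceq(1-q)\delta^2(1-\delta)^{-3}I$ such that, for $i\ne j$,
\[
\bigl|T_{ij}-L_iL_j\bigl((R^{-1})_{ij}-H_{ij}\bigr)\bigr|\le\nu\epsilon|B_{ij}|+6\nu\delta^3 .
\]
\end{lemma}
\begin{proof}
Let $W=R-I$ and $S=I+LWL$. By \eqref{eq:mehler}, $I+\mu^{-2}(R_\pi-I)=S+N$, where $N$ has zero diagonal and collects the terms with $k\ge2$. The Cauchy--Schwarz inequality gives $|N_{ij}|\le\nu r_{ij}^2$.

First we invert $S$. Let $G=I-R^{-1}=WR^{-1}$ and $M=I-L^2$, so that $0\preceq M\preceq(1-q)I$. Since $I+L^2W=(I-MG)R$,
\[
S^{-1}=I-LW(I+L^2W)^{-1}L=I-LG(I-MG)^{-1}L=I-L(G+H)L,
\]
where
\[
H=GM^{1/2}\bigl(I-M^{1/2}GM^{1/2}\bigr)^{-1}M^{1/2}G .
\]
By \eqref{eq:spec}, $I-M^{1/2}GM^{1/2}\succeq(1-\delta)I$ and $\|G\|\le\epsilon$. This gives the stated bounds on $H$. Moreover $(S^{-1})_{ij}=L_iL_j((R^{-1})_{ij}-H_{ij})$ for $i\ne j$.

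Next we account for $N$. The norm of a symmetric matrix is at most its largest absolute row sum, so $\|N\|\le\nu\epsilon^2\le\epsilon/9$ by \eqref{eq:spec}. Hence $\|S+N-I\|\le10\epsilon/9<1/8$. It follows that $T$ exists, $\|T\|\le8/7$ and $\|T-I\|\le80\epsilon/63$. Likewise $\|S^{-1}-I\|\le9\epsilon/8$. From $T-S^{-1}=-S^{-1}NT$ we obtain
\[
\|T-S^{-1}+N\|=\|(S^{-1}-I)NT+N(T-I)\|\le3\nu\epsilon^3 .
\]
Finally, $|N_{ij}|\le\nu\epsilon|r_{ij}|\le\nu\epsilon|B_{ij}|+\nu\epsilon^3$ by \eqref{eq:entry}, and $4\epsilon^3\le6\delta^3$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $i\ne j$. If $B_{ij}=0$, then $|T_{ij}|\le t$. In all cases,
\[
|T_{ij}|\ge t+(q-\nu\epsilon)\bigl(|B_{ij}|-\theta_0\bigr)-17\nu\delta^3/q .
\]
\end{lemma}
\begin{proof}
If $0\preceq H\preceq cI$, then $|H_{ij}|\le\|H-\frac c2I\|\le\frac c2$. Since $(1-\delta)^{-3}\le1+4\delta$ for $\delta\le1/10$, this gives $|H_{ij}|\le\beta+2\nu\delta^3$. Also $q\le|L_iL_j|\le1$. The first claim now follows from Lemma~\ref{lem:expand} and \eqref{eq:entry}. The same facts give
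\[
|T_{ij}|\ge(q-\nu\epsilon)|B_{ij}|-q\beta-8\nu\delta^3 .
\]
Subtract $t$ and use the identity $(1+q)\beta=q\theta_0$ to get
\[
|T_{ij}|-t\ge(q-\nu\epsilon)\bigl(|B_{ij}|-\theta_0\bigr)-\nu\epsilon\theta_0-16\nu\delta^3 .
\]
The second claim follows because $\epsilon\theta_0\le\delta^3/q$.
\end{proof}

Thus, to leading order, a non-edge can be inflated to $\beta$, and an edge of weight $\theta$ can be deflated to $q(\theta-\beta)$. These values meet at $\theta=\theta_0$. In the next section, we show that both extremes occur in a single distribution.

\section{One Distribution with Two Graphs}\label{sec:two}

We begin by removing noise. The tool is the following theorem of \citet{dww1951}. Let $V$ be a finite set, let $p(v\mid x)$ be a Markov kernel from $\mathbb R$ to $V$, and let $w_1,\dots,w_r$ be integrable functions. Then there is a Borel map $f:\mathbb R\to V$ such that
\[
\int_{\{f=v\}}w_l(x)\,dx=\int p(v\mid x)\,w_l(x)\,dx\qquad\text{for all } v \text{ and } l .
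\]
Applying it one coordinate at a time is a standard device in game theory \citep{milgrom1985}.

\begin{lemma}\label{lem:pure}
Let $\xi$ be a Gaussian vector with standard marginals, let $V\subset\mathbb R$ be finite, and let $U$ take values in $V^d$ with $\mathbb P(U=v\mid\xi)=\prod_ip_i(v_i\mid\xi_i)$. For every $m$, there are Borel maps $f_i:\mathbb R\to V$ such that $(f_i(\xi_i))_{i\le d}$ has the law of $U$, and $\E[f_i(\xi_i)h_k(\xi_i)]=\E[U_ih_k(\xi_i)]$ for all $i$ and all $k\le m$.
\end{lemma}
\begin{proof}
Apply the theorem to $p_1$, with the functions $h_k\varphi$ for $k\le m$ and the functions
\[
x\mapsto\varphi(x)\,\mathbb P(U_2=v_2,\dots,U_d=v_d\mid\xi_1=x),\qquad v_2,\dots,v_d\in V .
\]
Given $\xi_1$, the variable $U_1$ is independent of $(U_2,\dots,U_d)$. So replacing $U_1$ by $f_1(\xi_1)$ preserves both the law of $U$ and the listed expectations. The new vector again satisfies the hypothesis, and we repeat the step for coordinates $2,\dots,d$.
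\end{proof}

For $c\ge0$ and $0\le b\le a$, define
\[
R(c,a,b)=\begin{pmatrix}1&c&a/\sqrt2&b/\sqrt2\\c&1&a/\sqrt2&-b/\sqrt2\\a/\sqrt2&a/\sqrt2&1&0\\b/\sqrt2&-b/\sqrt2&0&1\end{pmatrix}.
\]

\begin{lemma}\label{lem:four}
Let $\delta\le1/10$ and $a+c\le\delta-\delta^2$. Then $B=R(c,a,b)^\sharp-I$ satisfies $\|B\|\le\delta$, $B_{34}=0$, and
\[
B_{12}=\frac{a^2-b^2-2c}{2-a^2-b^2},\qquad |B_{13}|=|B_{23}|\ge\tfrac58a,\qquad |B_{14}|=|B_{24}|\ge\tfrac58b .
\]
If $b=0$, then vertex $4$ is isolated.
\end{lemma}
\begin{proof}
Write $R=R(c,a,b)$. In the orthonormal basis $(e_1+e_2)/\sqrt2,\ e_3,\ (e_1-e_2)/\sqrt2,\ e_4$, this matrix is block diagonal, with blocks
\[
\begin{pmatrix}1+c&a\\a&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1-c&b\\b&1\end{pmatrix}.
\]
Hence $\|R-I\|\le w:=a+c\le\delta/(1+\delta)$, and Lemma~\ref{lem:norm} gives $\|B\|\le w/(1-w)\le\delta$. The blocks have determinants $P=1+c-a^2$ and $Q=1-c-b^2$. Inverting them gives $(R^{-1})_{34}=0$ and
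\[
(R^{-1})_{11}=(R^{-1})_{22}=\frac{P+Q}{2PQ},\quad (R^{-1})_{12}=\frac{Q-P}{2PQ},\quad |(R^{-1})_{i3}|=\frac{a}{\sqrt2P},\quad |(R^{-1})_{i4}|=\frac{b}{\sqrt2Q}
\]
for $i=1,2$. So $B_{12}=(Q-P)/(P+Q)$, as claimed. We have $P,Q\le1+w$, and the diagonal entries of $R^{-1}$ are at most $(1-w^2)^{-1}$. The remaining bounds follow from $(1-w)/\sqrt2\ge5/8$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\lambda\le\mu\le1$ and $0<\delta\le\lambda^2/10$.
\begin{enumerate}
\item[(a)] If $\theta>\theta_0+20(1-\lambda^2)\lambda^{-4}\delta^3$, then for every model in $\cM(\delta,\theta,\lambda,\mu)$ and all $i\neq j$, we have $B_{ij}\ne0$ if and only if $|T_{ij}|>t$.
\item[(b)] If $0<\theta<(1-5\delta/q)\theta_0$, then $\cM(\delta,\theta,\lambda,\mu)$ contains two four-dimensional models with finite-valued transformations, the same law $\pi$, and different graphs.
\end{enumerate}
In particular, for $\lambda<1$,
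\[
1-\frac{5\delta}{\lambda^2}\ \le\ \frac{\theta^*(\delta,\lambda,1)}{\frac12(\lambda^{-2}-\lambda^2)\delta^2}\ \le\ 1+\frac{40\delta}{\lambda^2}.
\]
\end{theorem}
\begin{proof}
(a) The hypothesis implies $\theta-\theta_0>20\nu\delta^3/q^2$. Since $q-\nu\epsilon\ge8q/9$ and $160/9>17$, the claim follows from Lemma~\ref{lem:gap}.

(b) The hypothesis forces $\lambda<\mu$, and it remains true if $\lambda$ is increased slightly. It therefore suffices to build two models that meet all the requirements, except that the values $a_{1i}$ lie in $\{\varrho\lambda,\varrho\mu\}$ for some $\varrho<1$ as close to $1$ as we wish. Set
\[
s=\delta\Bigl(1-\frac{2\delta}{q}\Bigr),\qquad b=\begin{cases}s&\text{if }\delta\le q^2,\\0&\text{otherwise,}\end{cases}\qquad c=\frac{s^2-q^2b^2}{2q},
\]
and take the Gaussian correlation matrices
\[
R^0=R(qc,s,qb),\qquad R^1=R(c,s,b).
\]
Since $\delta\le q/10$, we have $s\ge4\delta/5$. Since $0\le c\le\delta^2/(2q)$, we have $s+c\le\delta-\delta^2$. So Lemma~\ref{lem:four} applies to both matrices. It gives $\|B^0\|,\|B^1\|\le\delta$ and
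\[
B^0_{12}=0,\qquad |B^1_{12}|\ge\tfrac12\bigl[(q^{-1}-1)s^2+(1-q)b^2\bigr].
\]
If $b=s$, the last bound equals $\theta_0s^2/\delta^2\ge(1-4\delta/q)\theta_0$. If $b=0$, it is smaller by the factor $(1+q)^{-1}\ge1-q>1-\delta/q$. In both cases $|B^1_{12}|\ge(1-5\delta/q)\theta_0>\theta$.

The other edges are also strong enough. Those at vertex $3$ have weight at least $\delta/2$. Those at vertex $4$ exist only when $\delta\le q^2$, and then have weight at least $q\delta/2$. Both bounds are at least $\delta^2/(2q)\ge\theta_0$.

It remains to choose the transformations. For $\iota=0,1$, let $\xi^\iota\sim\mathcal N(0,R^\iota)$, let $\omega$ be an independent standard normal vector, and put
\begin{equation}\label{eq:Y}
Y_i^\iota=\ell_i^\iota\,\xi_i^\iota+\sqrt{1-(\ell_i^\iota)^2}\;\omega_i,\qquad \ell^0=(\mu,\mu,\lambda,\mu),\quad \ell^1=(\lambda,\lambda,\mu,\lambda).
\end{equation}
Because $\mu^2q=\lambda^2$, both $Y^0$ and $Y^1$ are centered Gaussian with covariance $R(\lambda^2c,\lambda\mu s,\lambda^2b)$. Let $\psi$ be a finite-valued function close to the identity in $L^4(\varphi)$, and set $U^\iota_i=\psi(Y^\iota_i)$. Then $U^0$ and $U^1$ have the same law. Since $\E[\xi_i^\iota\mid Y_i^\iota]=\ell_i^\iota Y_i^\iota$, we have $\corr(U_i^\iota,\xi_i^\iota)=\varrho\,\ell_i^\iota$, where $\varrho=\corr(\psi(Y_1^0),Y_1^0)<1$ tends to $1$ as $\psi$ tends to the identity. Lemma~\ref{lem:pure} with $m=1$ replaces each $U^\iota$ by a diagonal transformation of $\xi^\iota$ with the same law and the same values of these correlations.

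The final display follows from (a) and (b), since $\theta_0\ge(1-\lambda^2)\delta^2/(2\lambda^2)$ when $\mu=1$.
\end{proof}

\begin{remark}
Independent copies of the two models in (b) give $2^k$ graphs with a common law in dimension $4k$. For any sample size, every estimator then has success probability at most $2^{-k}$ on one of them.
\end{remark}

\begin{remark}
If $\delta\le1/20$ and $\lambda^2\le10\delta$, then $\delta/60\le\theta^*(\delta,\lambda,1)\le\delta$. The upper bound holds because $|B_{ij}|\le\|B\|$. For the lower bound, apply (b) at $\lambda^2=10\delta$ and note that the class grows as $\lambda$ decreases. So in this range even edges of the largest possible order are lost.
\end{remark}

\begin{remark}
The bounds in Theorem~\ref{thm:main} also hold for the additive noise model of \citet{katiyar2019} and \citet{zahin2022}, when each noisy variable has correlation in $[\lambda,\mu]$ with its source. Lemma~\ref{lem:expand} then applies with $N=0$, and \eqref{eq:Y} is the required pair.
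\end{remark}

\section{Practical Considerations}\label{sec:prac}

One might still hope to do better by assuming smoothness, by using samples more efficiently, or by knowing something about the transformations. We consider these in turn.

\subsection{Smooth Transformations}

The estimates of \citet{shah2025} assume that $|f_i^{(k)}(0)|\le C_iK_i^k$ for some constants $C_i,K_i$ and all $k$. Trigonometric polynomials, of any period, satisfy this condition and are bounded. The limit persists for them.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}(b), for every $\eta>0$ the class contains two models with different graphs, whose transformations are trigonometric polynomials and whose laws are within $\eta$ in total variation. Hence, for every sample size, every graph estimator has worst-case error probability at least $1/2$ over such models.
\end{proposition}
\begin{proof}
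The finite-valued models constructed above can be taken with $\lambda<a_{1i}<\mu$. Choose $\alpha>0$ so small that these inequalities survive any change of size $2\alpha$ to $f_i$ in $L^2(\varphi)$. Let $\Upsilon$ be uniform on $[0,1]^4$ and independent of $\xi$. The law of $f(\xi)+\alpha\Upsilon$ is the same in both models. So it suffices to approximate this law in each model, using trigonometric polynomials within $2\alpha$ of the $f_i$.

First let $g_i(x)=f_i(x)+\alpha\{Kx\}$, where the braces denote the fractional part. For each value $v$, average the density of $\xi$ restricted to $\{f=v\}$ over the cubes of the grid $K^{-1}\mathbb Z^4$. The $L^1$ error tends to zero as $K\to\infty$, and under the averaged density $(\{K\xi_i\})_i$ is exactly uniform. Therefore $g(\xi)\to f(\xi)+\alpha\Upsilon$ in total variation. Fix a large $K$.

Outside a set of arbitrarily small Gaussian measure, $f_i$ agrees with a step function taking the same values. Make this replacement, so that $g_i$ is piecewise affine with slope $\alpha K$. Let $J_i$ be a finite union of disjoint compact intervals that avoids the jumps and carries nearly all the Gaussian mass. Multiply $g_i$ by a smooth, compactly supported cutoff that equals $1$ near $J_i$ and vanishes near the jumps, and extend the result periodically with a large period. These changes preserve a uniform bound and affect a set of arbitrarily small probability. They are therefore small both in total variation and in $L^2(\varphi)$.

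The Fourier partial sums of the resulting smooth functions converge uniformly, together with their derivatives. On each box of $J_1\times\dots\times J_4$, the corresponding diagonal maps are eventually diffeomorphisms, and they converge in $C^1$ to an invertible affine map. By change of variables, the densities of the image measures converge almost everywhere, and by Scheff\'e's lemma they converge in $L^1$. This proves the first claim. For the second, the laws of $n$ samples are within $n\eta$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Sample Efficiency near the Limit}

Let $\hat T$ be defined like $T$, from the correlation matrix $\hat R_\pi$ of $n$ independent samples, and let $\Phi$ be the standard normal distribution function. We use hypercontractivity \citep{nelson1973} in the form $\E|u(\xi_i)v(\xi_j)|\le\|u\|_{L^p(\varphi)}\|v\|_{L^p(\varphi)}$ for $p\ge1+|r_{ij}|$.

\begin{theorem}\label{thm:sample}
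Fix $d\ge4$, $0<\lambda<\mu\le1$ and $\kappa>3$. Let $\delta\to0$ and $\theta=\theta_0+\gamma$, where
\[
\gamma/\delta^2\to0,\qquad \gamma/\delta^3\to\infty,\qquad \tfrac12\lambda^2\gamma\sqrt n\to z\in(0,\infty).
\]
Consider the $d$-dimensional models in $\cM(\delta,\theta,\lambda,\mu)$ in which every $Z_i$ has kurtosis at most $\kappa$. Over these models, the minimax probability of wrongly deciding whether $B_{12}=0$ tends to $\Phi(-z)$. This limit is attained by declaring an edge when $|\hat T_{12}|>\beta+q\gamma/2$.
\end{theorem}
\begin{proof}
For the upper bound, take any sequence of such models and standardize the $Z_i$. Let $i\ne j$, so that $r_{ij}\to0$ and $(R_\pi)_{ij}\to0$. Hypercontractivity with $p=4/3$ gives $\E|Z_iZ_j|^3\le\kappa^{3/2}$. Mehler's formula for $Z_i^2$ and $Z_j^2$ gives $|\E Z_i^2Z_j^2-1|\le\kappa|r_{ij}|$. So $Z_iZ_j$ has variance tending to $1$, and Lyapunov's central limit theorem applies to its sample average. The sample means and variances of the $Z_i$ have errors $\cO_P(n^{-1/2})$. These contribute $o_P(n^{-1/2})$ to $(\hat R_\pi)_{ij}$, because $(R_\pi)_{ij}\to0$. Hence $\sqrt n(\hat R_\pi-R_\pi)_{ij}\Rightarrow\mathcal N(0,1)$.

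Now $\hat T-T=-\mu^{-2}\hat T(\hat R_\pi-R_\pi)T$, where $T\to I$ and $\hat T\to I$ in probability. Therefore
\[
\mu^2\sqrt n\,(\hat T_{12}-T_{12})\Rightarrow\mathcal N(0,1).
\]
By Lemma~\ref{lem:gap}, $|T_{12}|\le\beta+o(\gamma)$ on a non-edge and $|T_{12}|\ge\beta+q\gamma-o(\gamma)$ on an edge. We have $\mu^2\sqrt n\,q\gamma/2\to z$. Also $\beta\sqrt n\to\infty$, so on a non-edge only one of the two tails contributes. In either case the error probability is at most $\Phi(-z)+o(1)$.

For the lower bound, run the construction of Theorem~\ref{thm:main}(b) with $\lambda+\delta$ in place of $\lambda$. For small $\delta$ it has $b=s$ and $c=\theta_0+\cO(\delta^3)$. Keep $R^0$, but replace $R^1$ by $R(\theta,s,s)$. We still have $s+\theta\le\delta-\delta^2$, so Lemma~\ref{lem:four} gives $|B^1_{12}|=\theta/(1-s^2)\ge\theta$. All other edges have order $\delta$. If $\psi$ is close enough to the identity, both purified models lie in the class and have kurtosis below $\kappa$. If $d>4$, append the same admissible independent coordinates to both.

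The laws of these models are the images of the laws of $Y^0$ and $Y^1$ under one map. So it is enough to bound the error of a test between $Y^0$ and $Y^1$. Their covariances tend to $I$ and differ only in the entries $(1,2)$ and $(2,1)$, by
\[
(\lambda+\delta)^2(\theta-c)=(2z+o(1))/\sqrt n .
\]
After a linear change of variables, the first covariance is $I$ and the second is diagonal, with two entries $1\pm(2z+o(1))/\sqrt n$ and the others equal to $1$. By the central limit theorem, the log-likelihood ratio of $n$ samples converges to $\mathcal N(\mp2z^2,4z^2)$ under the two hypotheses. By the Neyman--Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-z)-o(1)$.
\end{proof}

\subsection{Partly Known Transformations}

The constant $\theta_0$ vanishes when $\lambda=\mu$, so the limit of order $\delta^2$ comes from uncertainty about the first term of \eqref{eq:mehler}. Suppose now that the coefficients of the first $m$ terms are given. Define $\theta_m^*(\delta,\lambda)$ like $\theta^*(\delta,\lambda,1)$, but require the two models also to share $a_{ki}$ for all $i$ and all $k\le m$.

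We need the trivariate Mehler formula of \citet{kibble1945}. Write $\hat u(k)=\int uh_k\varphi$. For bounded $u_1,u_2,u_3$ and sufficiently small correlations,
\begin{equation}\label{eq:kibble}
\E\prod_{i=1}^3u_i(\xi_i)=\sum_{j,k,l\ge0}\sqrt{\tbinom{j+k}{j}\tbinom{j+l}{j}\tbinom{k+l}{k}}\;\hat u_1(j+k)\,\hat u_2(j+l)\,\hat u_3(k+l)\;r_{12}^jr_{13}^kr_{23}^l .
\end{equation}
If $|u_i|\le1$, the coefficients are bounded by $2^{j+k+l}$. This makes the remainders below uniform.

\begin{theorem}\label{thm:known}
Let $m\ge1$. If $\delta\le\lambda^2/10$, then $\theta_m^*(\delta,\lambda)\le14\lambda^{-2}\epsilon^{m+2}$. If $\lambda<\sqrt{2/\pi}\approx0.798$, then there is $c_{m,\lambda}>0$ such that $\theta_m^*(\delta,\lambda)\ge c_{m,\lambda}\,\delta^{m+2}$ for all sufficiently small $\delta$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take two models with the same law and the same first $m$ coefficients. Let $R,R'$ be their Gaussian correlation matrices, and let $\Delta=R'-R$. On $[-\epsilon,\epsilon]$, the polynomial $\sum_{k\le m}a_{ki}a_{kj}r^k$ has derivative of magnitude at least $\lambda^2-2\epsilon\ge\lambda^2/2$. The rest of the series \eqref{eq:mehler} is at most $|r|^{m+1}$ in magnitude. Hence, for $i\neq j$,
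\begin{equation}\label{eq:Delta}
|\Delta_{ij}|\le2\lambda^{-2}\bigl(|r_{ij}|^{m+1}+|r'_{ij}|^{m+1}\bigr).
\end{equation}
Summing over a row and using \eqref{eq:spec} gives $\|\Delta\|\le4\lambda^{-2}\epsilon^{m+1}$.

If the graphs differ, we may assume that $B_{ij}=0\ne B'_{ij}$. Then $|r_{ij}|\le\epsilon^2$ by \eqref{eq:entry}. By \eqref{eq:Delta}, $|\Delta_{ij}|\le\frac29(|r_{ij}|+|r'_{ij}|)$, so $|r'_{ij}|\le2\epsilon^2$. A second use of \eqref{eq:Delta} gives $|\Delta_{ij}|\le4\lambda^{-2}(2\epsilon^2)^{m+1}\le2\lambda^{-2}\epsilon^{m+2}$. By \eqref{eq:spec}, the matrix $R^{-1}-(R')^{-1}=R^{-1}\Delta(R')^{-1}$ differs from $\Delta$ by at most $3\epsilon\|\Delta\|$ in norm. Since $(R^{-1})_{ij}=0$, we conclude that
\[
|B'_{ij}|\le|((R')^{-1})_{ij}|\le14\lambda^{-2}\epsilon^{m+2}.
\]

\emph{Lower bound.} The Hermite polynomials are linearly independent on $[-1,1]$. So there are bounded functions $\chi_1,\dots,\chi_{m+1}$ with $\hat\chi_k(l)=\mathbf 1\{k=l\}$ for $0\le l\le m+1$. The sign function has mean zero and first coefficient $\sqrt{2/\pi}>\lambda$. Shrink it slightly and add generic small multiples of the $\chi_k$. This gives a function $u$ with $\sup|u|<1$ whose coefficients $b_k=\hat u(k)$ satisfy
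\[
b_0=0,\qquad b_1>\lambda,\qquad b_{m+1}\ne0,\qquad \Xi:=\sum_{k=1}^m\sqrt{\tbinom{m+1}{k}}\,b_kb_{m+1-k}\ne0 .
\]
Put $\chi=\chi_{m+1}$, and fix $\eta>0$ with $|u|+\eta|\chi|\le1$.

We construct two vectors $U\in\{-1,1\}^3$. In each, the coordinates are independent given $\xi$, with conditional means $u_i(\xi_i)$. Let $s=\delta/2$. The first vector has $u_1=u_2=u_3=u$ and $(r_{12},r_{13},r_{23})=(s^2,s,s)$, so its graph is the path $1,3,2$. The second has
\[
(u_1,u_2,u_3)=(u+\eta\chi,\ u,\ u+\zeta\chi),\qquad|\zeta|\le\eta,
\]
and correlations $r'_{ij}$ to be chosen. In both vectors, each $U_i$ has mean $0$, variance $1$ and first $m$ coefficients $b_1,\dots,b_m$. The two laws agree once the three pair moments and the triple moment agree.

By Mehler's formula, each pair moment is a power series in $r'_{ij}$ with derivative $b_1^2+\cO(|r'_{ij}|)$. So, for small $s$, matching the pair moments determines each $r'_{ij}$ near zero as a continuous function of $\zeta$. Uniformly in $\zeta$,
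\begin{align*}
r'_{13}&=s-b_1^{-2}(\eta b_{m+1}+\zeta b_{m+1}+\eta\zeta)s^{m+1}+\cO(s^{m+2}),\\
r'_{23}&=s-b_1^{-2}\zeta b_{m+1}s^{m+1}+\cO(s^{m+2}),\\
r'_{12}&=s^2+\cO(s^{2m+2}).
\end{align*}

We compare the triple moments by \eqref{eq:kibble}. Since all means vanish, that series has no constant or linear term. Replacing $r'$ by $r$ therefore changes it by $\cO(s\cdot s^{m+1})$. At $r=(s^2,s,s)$, the term $(j,k,l)$ has order $s^{2j+k+l}$. The change in $u_1$ affects only terms with $j+k\ge m+1$ and $j+l\ge1$, and these sum to $\cO(s^{m+2})$. The change in $u_3$ affects only terms with $k+l\ge m+1$. Among these, the terms with $j=0$ and $k+l=m+1$ contribute $\zeta\,\Xi s^{m+1}$, and the rest contribute $\cO(s^{m+2})$. So the triple moments differ by
\[
\zeta\,\Xi\,s^{m+1}+\cO(s^{m+2}).
\]
For small $s$, this has opposite signs at $\zeta=\pm\eta$. It therefore vanishes at some $\zeta$, and necessarily $\zeta=\cO(s)$.

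With this $\zeta$ the two laws are equal. Since $2m+2\ge m+3$,
\[
r'_{12}-r'_{13}r'_{23}=\eta\,b_{m+1}b_1^{-2}s^{m+2}+\cO(s^{m+3}).
\]
Dividing by $\sqrt{(1-(r'_{13})^2)(1-(r'_{23})^2)}$ gives $-B'_{12}$. Thus the second graph has the edge $\{1,2\}$, with weight of exact order $s^{m+2}$. In both models the other edges have weight $(1+o(1))s$, and the norm of $B$ is $(\sqrt2+o(1))s\le\delta$. Lemma~\ref{lem:pure} now turns both vectors into diagonal transformations, preserving their laws and their first $m$ coefficients.
\end{proof}

\section{Discussion}\label{sec:dis}

The second-order error in the estimates of \citet{shah2025} reflects an ambiguity in the generalized nonparanormal itself. In their regime of weak dependence, thresholding the inverse correlation matrix reaches the identifiability limit with the correct constant. Near that limit, it tests an edge as efficiently as any procedure. For $\lambda<\sqrt{2/\pi}$, each known term of the covariance series gains exactly one power of $\delta$.

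These are worst-case statements. Our threshold depends on $\delta$, $\lambda$ and $\mu$, and we make no claim about choosing it by an elbow rule. The transformations in our examples may oscillate rapidly, so monotonicity, or a fixed bound on the constants $C_i$ and $K_i$, can change the answer. For smooth transformations we obtain laws that are arbitrarily close, and we have not shown that they can be equal. We also leave open the exponent in Theorem~\ref{thm:known} for $\lambda\ge\sqrt{2/\pi}$, and the exact value of $\theta^*$ when $\delta$ is not small compared with $\lambda^2$.

\end{document}
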